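\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assume}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Near-Optimal Bailouts in the Eisenberg--Noe Model with Size-Independent Lipschitz Constants}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how sensitively a good bailout must depend on balance-sheet data. In the Eisenberg--Noe model, the optimal scenario-dependent allocation behind a systemic risk measure is in general a discontinuous function of the network. We prove that it can be replaced by a near-optimal, permutation-equivariant rule whose $\ell^1$-Lipschitz constant does not depend on the number $N$ of banks, on their degrees, or on the length of default cascades.

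Suppose that total liabilities are at most $M$, that the acceptable risk is $b$, and that the minimal bailout capital is positive. The rule exceeds this capital and the threshold $b$ by a factor of at most $1+\eps$ each, and its Lipschitz constant is at most $\exp(O(\eps^{-1}\log^2(1/\eps)))\log(2+M/b)$. This holds for the total payment shortfall under every monotone, cash-additive and positively homogeneous risk measure. The exponential factor can also be replaced by $\eps^{-O(1)}\sqrt N$.

Both the exponent $1/\eps$ and the power $\sqrt N$ are nearly sharp. For the expectation, there are networks with fixed liabilities and independent asset shocks on which every rule of this accuracy has average sensitivity at least of order $\min\{\exp(\Omega(\eps^{-1}/\log(1/\eps))),\sqrt N\}$.
\end{abstract}

\bigskip
\noindent\textbf{Keywords:} systemic risk measure, financial network, bailout, Lipschitz selection, sensitivity, supermodularity, permutation-equivariant, neural network\\
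\textbf{Mathematics Subject Classification (2020):} 91G45, 91G70, 90C31, 68T07\\
\textbf{JEL Classification:} C61, G21, G28, G32

\section{Introduction}

A monetary risk measure is the smallest amount of cash that makes a position acceptable \cite{artzner}. For a financial system, one must also decide who receives the cash. The allocation can be fixed in advance \cite{FRW}, or a lender of last resort can reserve a fixed total and distribute it once the scenario is known \cite{BFFM}. Gonon, Meyer-Brandis and Weber \cite{GMW} carry the second approach over to networks $G=(A,L)$ with random assets and random bilateral liabilities. They consider
\begin{align}\label{eq:rho}
\rho_b(G)=\inf\Big\{c\ge0 \,\Big|\, \exists\, Y\in L^0(\R_+^N):\ \sum_{i=1}^N Y_i=c,\ \eta(\Lambda(G,Y))\le b\Big\},
\end{align}
where $\eta$ is a univariate risk measure. In their main example, $\Lambda(G,Y)$ is the total payment shortfall in the model of Eisenberg and Noe \cite{EN} after $Y$ has been added to the assets. They show that the optimal allocation of a budget $c$ is a measurable function $H^c(G)$, and they approximate this function by neural networks. In their experiments with random liabilities, scenario dependence saves about two thirds of the capital.

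These savings make the allocation depend on data, and the liability matrix in particular is usually estimated. Measurability does not limit how much public money moves between banks when one entry is corrected, and $H^c$ can indeed jump (Example \ref{exa:jump}). The issue also matters for the numerical method. The known approximation rates for the architectures of \cite{GMW} require differentiable targets \cite{GMW2}, and robustness guarantees for neural networks typically rest on Lipschitz bounds. We therefore ask how large $K$ must be for a nearly optimal rule $H$ to satisfy
\begin{align*}
\sum_i|H_i(a,\ell)-H_i(a',\ell')|\le K\Big(\sum_i|a_i-a_i'|+\sum_{i,j}|\ell_{ij}-\ell_{ij}'|\Big).
\end{align*}
Both sides are amounts of money. The case $K=0$ gives deterministic allocations, and dropping the constraint gives (\ref{eq:rho}). The main question is whether $K$ must grow with the financial system.

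For a single network, optimal injections solve a linear program \cite{LLPP} and are guided by the threat index of \cite{Demange}. The sensitivity of the clearing vector, as opposed to that of a bailout rule, is analysed in \cite{LiuStaum,FPRSSW}. The closest work to ours concerns the sensitivity and Lipschitz continuity of algorithms \cite{VY,KY}. Stable approximation schemes for matchings, and a lower bound of order $1/\eps$, are given in \cite{YZ}. In \cite{LVYZ}, weighted quadratic regularisation yields pointwise Lipschitz constants for matching and packing problems that grow like the square root of the number of variables. Polynomial lower bounds for approximating several NP-hard problems are proved in \cite{FY}.

Our contributions are as follows. We call a rule $\eps$-optimal if it uses capital at most $(1+\eps)\rho_b(G)$ and has risk at most $(1+\eps)b$.
\begin{itemize}
\item Our main result is that $K$ need not grow with the system. Let total liabilities be at most $M$, let $\rho_b(G)>0$, and let $\eta$ be monotone, cash-additive and positively homogeneous. Then there is a permutation-equivariant $\eps$-optimal rule with
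\[
K\le \min\big\{\exp\big(C\eps^{-1}\log^2(1/\eps)\big),\ \eps^{-C}\sqrt N\big\}\,\log(2+M/b),
\]
where $C$ is an absolute constant (Theorem \ref{thm:main}). We assume no contraction property of the clearing map, no degree bound, and no uniform lower bound on assets.
\item The exponent $1/\eps$ is optimal up to logarithmic factors, and the power $1/2$ of $N$ is optimal (Theorem \ref{thm:lower}). This holds for $\eta=\E$ and for the average sensitivity of arbitrary measurable rules. A nearly exponential lower bound arises on every large locally tree-like regular lending graph of degree at least three, with independent shocks whose size depends on $\eps$.
\item If $G$ is bounded, the rule can be chosen as a ReLU network with the same Lipschitz bound (Corollary \ref{cor:nn}). We do not bound its size.
\end{itemize}

The proof of the main result uses two features of contagion. First, a flat guarantee, which pays each bank a fixed multiple of its remaining shortfall, dominates a near-optimal bailout up to a factor $\eps^{-2}$. Second, injections at different banks are substitutes, so that the shortfall has non-negative mixed second derivatives. Along a suitable optimisation flow, this allows us to cancel the unbounded curvature of the shortfall in a weighted $\ell^1$ norm.

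Section \ref{sec:prelim} recalls the clearing mechanism, and Section \ref{sec:main} states the main theorem. Section \ref{sec:construction} contains its proof. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:nn} turns to neural networks.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $|\cdot|$ for the sum of the absolute values of all entries of a vector or matrix, and $\|\cdot\|_F$ for the Frobenius norm. Lipschitz constants, denoted by $\Lip$, always refer to $|\cdot|$. Inequalities, minima, positive parts and products $xy$ of vectors are componentwise, while $x\cdot y$ is the inner product and $\one$ is the vector of ones. The letter $C$ denotes absolute constants that may change from line to line. Throughout, $N\ge2$ and
\[
0<\eps\le1/10,\qquad \Gamma:=\log(1/\eps)>2.
\]

\subsection{Eisenberg--Noe clearing mechanism}
Let $\D$ be the convex set of networks $g=(a,\ell)$ with assets $a\in(0,\infty)^N$ and a liability matrix $\ell\in\R_+^{N\times N}$ with zero diagonal. We put $|g|=|a|+|\ell|$ and define
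\[
\bar\ell_i=\sum_j\ell_{ij},\qquad \pi_{ij}=\ell_{ij}/\bar\ell_i,\qquad d=\bar\ell-\ell^T\one-a,
\]
with $0/0=0$. Thus $d_i$ is the deficit of bank $i$ when all its debtors pay in full. Note that $|\pi^Tx|\le|x|$ for all $x$.

After an injection $y\in\R_+^N$, the clearing vector is the solution $p\in[0,\bar\ell]$ of $p=(\pi^Tp+a+y)\wedge\bar\ell$. It is unique because $a>0$ \cite{EN}. Equivalently, the \emph{shortfall vector} $s=\bar\ell-p$ is the unique solution in $[0,\bar\ell]$ of
\begin{align}\label{eq:clearing}
s=(\pi^Ts+d-y)^+ .
\end{align}
The total payment shortfall is $\Lambda(g,y):=|s|$.

\begin{defn}
A pair $(s,y)\in\R_+^N\times\R_+^N$ is feasible for $g$ if $s\ge\pi^Ts+d-y$.
\end{defn}

\begin{lem}\label{lem:basic}\
\begin{enumerate}[label=(\roman*)]
\item The shortfall vector is the least $s$ such that $(s,y)$ is feasible. In particular, $\Lambda(g,\cdot)$ is convex and non-increasing.
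\item For $g,g'\in\D$ we have $|d-d'|+\sum_{i,j}\bar\ell_i|\pi_{ij}-\pi'_{ij}|\le4|g-g'|$. Hence, for $0\le s\le\bar\ell$,
\[
|(\pi^Ts+d)-(\pi'^Ts+d')|\le4|g-g'|.
\]
\item $\Lambda$ is lower semicontinuous on $\D\times\R_+^N$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The right-hand side of (\ref{eq:clearing}) is monotone and continuous in $s$ and maps $[0,\bar\ell]$ into itself. Its iterates from $0$ increase to the shortfall vector and stay below every feasible $s$. The set of feasible pairs is convex and is preserved by increasing $y$.

(ii) For each row, $\bar\ell_i|\pi_{i\cdot}-\pi'_{i\cdot}|\le|\ell_{i\cdot}-\ell'_{i\cdot}|+|\bar\ell_i-\bar\ell_i'|\le2|\ell_{i\cdot}-\ell'_{i\cdot}|$. Moreover, $|d-d'|\le|a-a'|+2|\ell-\ell'|$.

(iii) If $(g_n,y_n)\to(g,y)$, the shortfall vectors $s_n\le\bar\ell_n$ are bounded. By (ii), $(s,y)$ is feasible for $g$ for each of their limit points $s$. Now apply (i).
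\end{proof}

\section{Systemic risk with stable allocations}\label{sec:main}

\begin{assume}\label{ass}\
\begin{enumerate}[label=(\roman*)]
\item The risk measure $\eta:L^\infty\to\R$ is non-decreasing, and $\eta(\alpha Z+t)=\alpha\eta(Z)+t$ for $\alpha\ge0$ and $t\in\R$.
\item $G=(A,L)$ is a random element of $\D$ with $|L|\le M$ almost surely.
\item The threshold $b>0$ is such that $\rho_b(G)>0$.
\end{enumerate}
\end{assume}
The expectation, Value at Risk and Average Value at Risk satisfy (i). Since $\Lambda(g,d^+)=0$ and $|d^+|\le|\ell|$, we have $\rho_b(G)\le M$.

\begin{defn}
A rule with budget $c$ is a measurable map $H:\D\to\{y\in\R_+^N:|y|=c\}$. It is $\eps$-optimal for $(G,b)$ if
\[
c\le(1+\eps)\rho_b(G)\qquad\text{and}\qquad\eta(\Lambda(G,H(G)))\le(1+\eps)b .
\]
A map is (permutation-)equivariant if relabelling the banks in its input relabels its output in the same way.
\end{defn}

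We denote by $V_c(g)$ the minimum of $\Lambda(g,y)$ over $y\in\R_+^N$ with $|y|=c$. In general, no continuous rule attains it.

\begin{exa}\label{exa:jump}
Let $N=4$, $a=\one$ and $c=1$. Bank $i\in\{1,2\}$ owes $t_i\in[1,2]$ to bank 3 and $3-t_i$ to bank 4, and bank 3 owes $6$ to bank 4. Banks 1, 2 and 3 default under every allocation. A unit of capital reduces the shortfall by $1+t_i/3$ at bank $i\in\{1,2\}$ and by $1$ at bank 3. The whole budget therefore jumps between banks 1 and 2 when $t_1-t_2$ changes sign.
\end{exa}

To state the main result, set
\[
K_C(N,\eps):=\min\big\{\exp(C\Gamma^2/\eps),\ \eps^{-C}\sqrt N\big\}.
\]

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item For all $c,\delta,M>0$ there is an equivariant rule $H$ with budget $(1+\eps)c$ and $\Lip(H)\le K_C(N,\eps)\log(2+M/\delta)$ such that
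\[
\Lambda(g,H(g))\le(1+\eps)V_c(g)+\delta\qquad\text{for every }g\in\D\text{ with }V_c(g)\le M.
\]
\item Under Assumption \ref{ass}, there is an equivariant $\eps$-optimal rule for $(G,b)$ with
\[
\Lip(H)\le K_C(N,\eps)\log(2+M/b).
\]
\end{enumerate}
\end{thm}

\begin{rem}
The rule in (ii) depends on $\eta$ and on the law of $G$ only through the numbers $\rho_b(G)$ and $M$. The logarithm can be absorbed into $\exp(C\Gamma^2/\eps)$ whenever $M/b\le\exp(\exp(1/\eps))$. It is absent when capital has a fixed price instead of a fixed budget, see Proposition \ref{prop:price}.
\end{rem}

\section{Construction of stable rules}\label{sec:construction}
We first treat a fixed price of capital and then mix the rules for different prices. Every object below is defined by operations that commute with relabelling, so we do not verify equivariance separately.

\subsection{A flat guarantee}

\begin{prop}\label{prop:flat}
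For $\theta>0$, the equation $(1+\theta)s^\theta=(\pi^Ts^\theta+d)^+$ has a unique solution. The pair $(s^\theta,\theta s^\theta)$ is feasible, the map $g\mapsto\theta s^\theta$ is $4$-Lipschitz, and every feasible pair $(s,y)$ satisfies
\[
|s^\theta|\le|s|+|y|/\theta .
\]
\end{prop}
\begin{proof}
The map $s\mapsto(\pi^Ts+d)^+/(1+\theta)$ is a contraction that preserves $[0,\bar\ell]$. Feasibility is immediate. By Lemma \ref{lem:basic}(ii),
\[
(1+\theta)|s^\theta-s'^\theta|\le|s^\theta-s'^\theta|+4|g-g'|,
\]
which gives the Lipschitz bound. Finally, let $e=(s^\theta-s)^+$. Where $e_i>0$, we have $(1+\theta)s_i^\theta=(\pi^Ts^\theta+d)_i$. Subtracting the feasibility inequality of $(s,y)$ gives $(1+\theta)e\le\pi^Te+y$, and hence $\theta|e|\le|y|$.
\end{proof}

In particular, if $c$ and $V_c(g)$ are positive, the choice $\theta=c/V_c(g)$ uses capital at most $2c$ and leaves a shortfall of at most $2V_c(g)$. The remaining work is to replace $2$ by $1+\eps$.

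\subsection{Reformulation with a price of capital}
For $\lambda>0$, define
\[
J_\lambda(g):=\min\{|y|+|s|/\lambda\mid(s,y)\text{ feasible for }g\}.
\]
The function $J_\lambda$ is $4$-Lipschitz. Indeed, a minimiser for $g$ has $s\le\bar\ell$, so by Lemma \ref{lem:basic}(ii) it becomes feasible for $g'$ after adding a vector of norm at most $4|g-g'|$ to $y$.

\begin{prop}\label{prop:price}
For every $\lambda>0$ there is an equivariant map $y_\lambda:\D\to\R_+^N$ with $\Lip(y_\lambda)\le K_C(N,\eps)$, where $C$ is absolute, such that
\[
|y_\lambda(g)|+\Lambda(g,y_\lambda(g))/\lambda\le(1+\eps)J_\lambda(g)\qquad\text{for all }g\in\D .
\]
\end{prop}

For $\lambda\le1$ we can take $y_\lambda=d^+$, since every feasible pair satisfies $s+y\ge d^+$. Until the end of the proof, we fix $\lambda>1$, write $J=J_\lambda(g)$, and let $(s^*,y^*)$ be a minimiser. We set
\[
\theta=\eps/\lambda,\qquad w=\theta s^\theta .
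\]
By Proposition \ref{prop:flat}, $w$ is a $4$-Lipschitz function of $g$ and $|w|\le J$. The first lemma shows that $w$ locates a good bailout up to a factor that does not depend on the network.

\begin{lem}\label{lem:dom}
There is a $y^\circ$ with $0\le y^\circ\le\eps^{-2}w$ and $|y^\circ|+\Lambda(g,y^\circ)/\lambda\le(1+2\eps)J$.
\end{lem}
\begin{proof}
Let $\kappa=1/(\eps\lambda)$, and let $v\ge0$ solve $(1+\kappa)v=\pi^Tv+y^*$. Then $\kappa|v|\le|y^*|$, and $(s^*+v,\kappa v)$ is feasible. Put
\[
s^\circ=(s^*+v)\wedge s^\theta,\qquad
y_i^\circ=\begin{cases}\kappa v_i&\text{if }s_i^*+v_i\le s_i^\theta,\\ w_i&\text{otherwise.}\end{cases}
\]
Each coordinate of $(s^\circ,y^\circ)$ is taken from a feasible pair whose first component dominates $s^\circ$. Hence $(s^\circ,y^\circ)$ is feasible. In both cases $y_i^\circ\le\kappa s_i^\theta=\eps^{-2}w_i$. Also, $|y^\circ|\le\kappa|v|+\theta|s^\circ|$ and $|s^\circ|\le|s^*|+\eps\lambda|y^*|$. Therefore
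\[
|y^\circ|+|s^\circ|/\lambda\le|y^*|+(1+\eps)\big(|s^*|/\lambda+\eps|y^*|\big)\le(1+2\eps)J.\qedhere
\]
\end{proof}

Next, we truncate the cascade. Let $m=\lceil\lambda\Gamma\rceil\le2\lambda\Gamma$ and
\[
s^0=0,\qquad s^k(y)=(\pi^Ts^{k-1}(y)+d-y)^+ .
\]
The losses that are still moving can be paid for at an averaged time. The geometric weights we use are those of the randomised ski-rental strategy \cite{KMMO}.

\begin{lem}\label{lem:trunc}
There is an equivariant, $C\Gamma$-Lipschitz map $\Theta:\D\times\R_+^N\to\R_+^N$ such that $\Theta=\Theta(g,y)$ satisfies
\[
|\Theta|+\Lambda(g,\Theta)/\lambda\le\frac{|y|+|s^m(y)|/\lambda}{1-\eps}.
\]
\end{lem}
\begin{proof}
Let $\varrho=1-1/\lambda$ and $Z=\lambda(1-\varrho^m)\ge\lambda(1-\eps)$. The weights $p_k=\varrho^{m-1-k}/Z$, $0\le k<m$, sum to one. Define
\[
\tilde s=\sum_kp_ks^k,\qquad\Theta=y+\sum_kp_k(s^{k+1}-s^k)\ge y.
\]
Averaging the inequalities $s^{k+1}\ge\pi^Ts^k+d-y$ shows that $(\tilde s,\Theta)$ is feasible. Moreover, by telescoping,
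\[
\Theta-y+\tilde s/\lambda=\sum_kp_k(s^{k+1}-\varrho s^k)=s^m/Z .
\]
This proves the cost bound. By induction and Lemma \ref{lem:basic}(ii), $s^k$ is $4k$-Lipschitz in $(g,y)$. The Lipschitz bound follows from $\Theta=y+s^m/Z-\tilde s/\lambda$ and $m\le2\lambda\Gamma$.
\end{proof}

To differentiate, fix $\tau>0$ and let $\varphi(t)=\E(t-U)^+$, where $U$ has a smooth density supported in $[0,\tau]$. Define
\[
\hat s^0=0,\qquad\hat s^k(y)=\varphi(\pi^T\hat s^{k-1}(y)+d-y),\qquad F(y)=|\hat s^m(y)|/\lambda .
\]
No Lipschitz estimate below depends on $\tau$. We work on the convex dense subset $\D^\circ=\{g\in\D:\bar\ell>0\}$, on which $\pi$ is a smooth function of $g$. A dot denotes the derivative along a segment from $g$ to $g'$ parametrised by $[0,1]$, so that $\dot g=g'-g$.

\begin{lem}\label{lem:F}\
\begin{enumerate}[label=(\roman*)]
\item $F$ is smooth and convex on $\R^N$, with $-2\Gamma\le\partial_iF\le0$ and $\partial_i\partial_jF\ge0$ for all $i,j$.
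\item For $y\ge0$ we have $|s^m(y)|/\lambda-2\Gamma N\tau\le F(y)\le\Lambda(g,y)/\lambda$.
\item At every point of a segment in $\D^\circ$ there is a smooth function $\Psi$ such that, on $\R_+^N$,
\[
|\partial_i\dot F|\le-\partial_i\Psi\quad\text{for all }i,\qquad0\le\Psi\le8\Gamma|\dot g|.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Replace $d-y$ in step $k$ by a separate input $e^k$. Since $\varphi',\varphi''\ge0$ and $\pi\ge0$, induction shows that every coordinate of $\hat s^k$ is a convex function of $(e^1,\dots,e^m)$ with non-negative first and second partial derivatives. Since $\varphi'\le1$, the function $|\hat s^m|$ is $1$-Lipschitz in each $e^k$.

Let $v_j^k(y)$ be the derivative of $|\hat s^m|/\lambda$ with respect to $e_j^k$ at $e^1=\dots=e^m=d-y$. Then $0\le v_j^k\le1/\lambda$, and both $v_j^k$ and $\hat s_j^k$ are non-increasing in each $y_i$. Part (i) follows from $\partial_jF=-\sum_kv_j^k$.

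Part (ii) follows from $t^+-\tau\le\varphi(t)\le t^+$, which gives $\hat s^k\le s^k$ and $|s^k-\hat s^k|\le kN\tau$.

For (iii), the chain rule gives
\[
\dot F=\sum_{k,j}v_j^k\Big(\dot d_j+\sum_l\dot\pi_{lj}\hat s_l^{k-1}\Big).
\]
Define $\Psi$ by the same formula with $|\dot d_j|$ and $|\dot\pi_{lj}|$ in place of $\dot d_j$ and $\dot\pi_{lj}$. The functions $v_j^k$ and $v_j^k\hat s_l^{k-1}$ are non-negative and non-increasing, so $|\partial_i\dot F|\le-\partial_i\Psi$. On $\R_+^N$ we have $\hat s^k\le\bar\ell$, so Lemma \ref{lem:basic}(ii) yields $\Psi\le4|\dot g|m/\lambda$.
\end{proof}

\subsection{A stable optimisation flow}
The next lemma is the core of the proof. The flow is a continuous-time mirror descent with averaging, and the proof of its accuracy is the usual one for such methods \cite{NS,KBB}. The new point is its stability, although the Hessian of $F$ is unbounded as $\tau\to0$. We use an $\ell^1$ norm with state-dependent weights, in the spirit of the stability theory of conservation laws \cite{BLY}.

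\begin{lem}\label{lem:flow}
There is an equivariant map $\hat y:\D^\circ\to\R_+^N$ with $|\hat y|+F(\hat y)\le(1+C\eps)J$ and $\Lip(\hat y)\le\exp(C\Gamma^2/\eps)$.
\end{lem}
\begin{proof}
Define
\[
f(x)=\one\cdot x+\frac1\eps\int_1^{1+\eps}F(rx)\,dr,\qquad\gamma=\nabla f,\qquad Q=\nabla^2f .
\]
The function $f$ is convex, and $|x|+F((1+\eps)x)\le f(x)\le|x|+F(x)$ for $x\ge0$. By Lemma \ref{lem:F}(i), all entries of $Q$ are non-negative, $|\gamma_i|\le3\Gamma$, and $1\le2-\gamma_i\le3\Gamma$. Furthermore, for $x\ge0$,
\begin{align}\label{eq:radial}
(Q(x)x)_i=\frac1\eps\int_1^{1+\eps}r^2\,\frac{d}{dr}\big[\partial_iF(rx)\big]\,dr\le\frac{3\Gamma}\eps .
\end{align}
Let $T=\Gamma/\eps$, and consider on $[1,T]$ the system
\begin{align}\label{eq:flow}
\frac{d}{dt}(tx)=z,\qquad\frac{dz}{dt}=-z\,\gamma(x),\qquad x(1)=z(1)=w .
\end{align}
As $\gamma$ is smooth and bounded, there is a unique solution, and $x,z\ge0$. We set $\hat y=(1+\eps)x(T)$.

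\emph{Accuracy.} Let $y^\circ$ be as in Lemma \ref{lem:dom}. By convexity,
\[
\frac d{dt}\big(tf(x)+|z|\big)=f(x)-\gamma(x)\cdot x\le f(y^\circ)-\gamma(x)\cdot y^\circ .
\]
If $y_i^\circ>0$, then $w_i\ge\eps^2y_i^\circ>0$, and so
\[
-\int_1^T\gamma_i(x)y_i^\circ\,dt=y_i^\circ\log\frac{z_i(T)}{y_i^\circ}+y_i^\circ\log\frac{y_i^\circ}{w_i}\le z_i(T)+2\Gamma y_i^\circ .
\]
Integration therefore gives
\[
Tf(x(T))\le(T-1)f(y^\circ)+f(w)+|w|+2\Gamma|y^\circ| .
\]
Here $f(y^\circ)\le(1+2\eps)J$, $|y^\circ|\le2J$ and $|w|\le J$. Moreover,
\[
f(w)\le|w|+F(0)\le J+F(y^*)+2\Gamma|y^*|\le(1+2\Gamma)J.
\]
Hence $f(x(T))\le(1+9\eps)J$, and $|\hat y|+F(\hat y)\le(1+\eps)(1+9\eps)J$.

\emph{Stability.} Given $g,g'\in\D^\circ$, move the data of (\ref{eq:flow}) along the segment from $(g,w(g))$ to $(g',w(g'))$. Then $|\dot w|\le4|\dot g|$, and the solution depends smoothly on the parameter of the segment. The variations $\xi=t\dot x$ and $\zeta=\dot z$ satisfy
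\[
\frac{d\xi}{dt}=\zeta,\qquad\frac{d\zeta}{dt}=-\zeta\gamma-z\Big(\frac{Q\xi}t+\dot\gamma\Big),\qquad\xi(1)=\zeta(1)=\dot w,
\]
where $\dot\gamma$ is the derivative at fixed $x$.

We first bound the forcing term. Let $\bar\Psi(x)=\eps^{-1}\int_1^{1+\eps}\Psi(rx)\,dr$. By Lemma \ref{lem:F}(iii),
\[
\sum_iz_i|\dot\gamma_i|\le h(t):=-z\cdot\nabla\bar\Psi(x).
\]
As in (\ref{eq:radial}), we have $-x\cdot\nabla\bar\Psi(x)\le9\Gamma|\dot g|/\eps$. Since $z=x+t\,dx/dt$,
\[
\frac{h(t)}t\le-\frac d{dt}\bar\Psi(x(t))+\frac{9\Gamma|\dot g|}{\eps t}.
\]
Using $h\ge0$ and $0\le\bar\Psi\le8\Gamma|\dot g|$, we obtain
\begin{align}\label{eq:forcing}
\int_1^Th\,dt\le T\big(8\Gamma+9\Gamma\eps^{-1}\log T\big)|\dot g| .
\end{align}

Now consider the absolutely continuous function
\[
\mathcal E(t)=|\zeta|+\sum_j\big(2-\gamma_j(x)\big)|\xi_j|\ \ge\ |\zeta|+|\xi| .
\]
Because $Q$ is symmetric with non-negative entries, almost everywhere
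\[
\frac d{dt}|\zeta|\le3\Gamma|\zeta|+\frac1t\sum_j(Qz)_j|\xi_j|+h .
\]
On the other hand, $\frac d{dt}\gamma(x)=Q(z-x)/t$ gives
\[
\frac d{dt}\sum_j(2-\gamma_j)|\xi_j|\le3\Gamma|\zeta|-\frac1t\sum_j(Qz)_j|\xi_j|+\frac1t\sum_j(Qx)_j|\xi_j| .
\]
The terms containing $Qz$ cancel when we add the two inequalities. By (\ref{eq:radial}),
\[
\frac{d\mathcal E}{dt}\le\Big(6\Gamma+\frac{3\Gamma}{\eps t}\Big)\mathcal E+h .
\]
Since $\log T\le2\Gamma$, the coefficient has integral at most $12\Gamma^2/\eps$. We also have $\mathcal E(1)\le16\Gamma|\dot g|$. Gr\"onwall's inequality and (\ref{eq:forcing}) thus give $|\dot x(T)|\le\mathcal E(T)\le\exp(C\Gamma^2/\eps)|\dot g|$. Integrating over the segment completes the proof.
\end{proof}

For very small $\eps$, weighted quadratic regularisation, as used for other problems in \cite{LVYZ}, gives a better bound.

\begin{lem}\label{lem:sqrt}
There is an equivariant map $\hat y:\D^\circ\to\R_+^N$ with $|\hat y|+F(\hat y)\le(1+5\eps)J$ and $\Lip(\hat y)\le C\Gamma\eps^{-6}\sqrt N$.
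\end{lem}
\begin{proof}
Let $\mu=w+|w|\one/N$, which is $8$-Lipschitz in $g$. If $\mu=0$, then $F(0)=0$ and we set $\hat y=0$. Otherwise, define
\[
f(x)=\one\cdot x+\frac1\eps\int_0^\eps F(x+r\mu)\,dr .
\]
Let $u$ be the unique minimiser of $f(\mu u)+\frac{\eps^3}2\sum_i\mu_iu_i^2$ over $[0,\eps^{-2}]^N$, and set $\hat y=\mu u+\eps\mu$. Comparison with $(y^\circ_i/\mu_i)_i$ gives $f(\mu u)\le(1+3\eps)J$. Hence $|\hat y|+F(\hat y)\le f(\mu u)+\eps|\mu|\le(1+5\eps)J$.

Let $\mu\ne0$, let $g'$ be so close to $g$ that $\mu'\ge\mu/2$, and mark the objects belonging to $g'$ by primes. Optimality on a box holds coordinatewise, so
\[
\big(\partial_if(\mu u)+\eps^3u_i-\partial_if'(\mu'u')-\eps^3u_i'\big)(u_i-u_i')\le0 .
\]
Multiply by $\mu_i$, sum over $i$, and use the convexity of $f$. With $e=\nabla f'(\mu'u')-\nabla f(\mu u')$, this gives
\[
\eps^3\sum_i\mu_i(u_i-u_i')^2\le\sum_i\mu_ie_i(u_i-u_i').
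\]
By the Cauchy--Schwarz inequality and $|\mu|\le2N\min_i\mu_i$,
\begin{align}\label{eq:cs}
\sum_i\mu_i|u_i-u_i'|\le\eps^{-3}\Big(|\mu|\sum_i\mu_ie_i^2\Big)^{1/2}\le\eps^{-3}\sqrt{2N}\sum_i\mu_i|e_i| .
\end{align}

To bound the last sum, move $(g,\mu)$ linearly to $(g',\mu')$ while keeping $u'$ fixed. Denote the current weight by $\tilde\mu\ge\mu/2$. Then $e_i$ is the total increment of
\[
q_i=\frac1\eps\int_0^\eps\partial_iF(\tilde\mu u'+r\tilde\mu)\,dr .
\]
By Lemma \ref{lem:F} and $u_j'+r\le2\eps^{-2}$,
\[
\sum_i\tilde\mu_i|\dot q_i|\le\frac1\eps\int_0^\eps\frac d{dr}\Big[\Big(-\Psi+2\eps^{-2}\sum_j|\dot\mu_j|\,\partial_jF\Big)(\tilde\mu u'+r\tilde\mu)\Big]dr\le C\Gamma\eps^{-3}|\dot g| .
\]
Together with (\ref{eq:cs}), this yields
\[
|\hat y-\hat y'|\le\sum_i\mu_i|u_i-u_i'|+2\eps^{-2}|\mu-\mu'|\le C\Gamma\eps^{-6}\sqrt N\,|g-g'| .
\]
If $\mu=0$, the same bound follows from $|\hat y'|\le2\eps^{-2}|\mu'|$. It therefore holds for every $g$ and all $g'$ near $g$. As $\D^\circ$ is convex, it holds globally.
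\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:price}]
Take $\hat y$ from Lemma \ref{lem:flow} or Lemma \ref{lem:sqrt}, whichever has the smaller bound. The map $y^\tau(g)=\Theta(g,\hat y(g))$ is $K_C(N,\eps)$-Lipschitz on $\D^\circ$ and extends to $\D$ with the same constant. By Lemmas \ref{lem:trunc} and \ref{lem:F}(ii),
\[
|y^\tau(g)|+\Lambda(g,y^\tau(g))/\lambda\le(1+C\eps)J_\lambda(g)+3\Gamma N\tau
\]
on $\D^\circ$. This extends to $\D$ by Lemma \ref{lem:basic}(iii) and the continuity of $J_\lambda$. The maps $y^\tau$, $\tau\le1$, are pointwise bounded and uniformly Lipschitz, so they converge pointwise along a sequence $\tau\to0$. The limit is equivariant, has the same Lipschitz bound, and satisfies the inequality with $\tau=0$. Finally, replace $\eps$ by $\eps/C$.
\end{proof}

\subsection{Allocation of a fixed budget}
The appropriate price of capital depends on the scenario. We select it by a threshold on the capital used, and we average over this threshold.

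\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $\lambda_j=(1+\eps)^j\delta/(2c)$, and let $n\ge0$ be the first index with $\lambda_n\ge2M/(\eps c)$. Then $n+1\le C\Gamma\eps^{-1}\log(2+M/\delta)$. For $0\le j\le n$, let $y_j=y_{\lambda_j}$ be the maps of Proposition \ref{prop:price}, with common Lipschitz bound $K$. Put $y_{n+1}=0$ and $c_j=|y_j|$.

For $t\in I=[(1+2\eps)c,(1+3\eps)c]$, let $j=j(t,g)$ be the first index with $c_j\le t$. If $j=0$, set $Y_t=y_0$. Otherwise, set
\[
Y_t=qy_{j-1}+(1-q)y_j,\qquad q=\frac{t-c_j+\eps c}{D}\in(0,1),\qquad D=c_{j-1}-c_j+\eps c .
\]
In the second case $|Y_t|=t+(1-q)\eps c$. In both cases $|Y_t|\le(1+4\eps)c$. Define
\[
\bar Y=\frac1{\eps c}\int_IY_t\,dt,\qquad H=\bar Y+\frac{(1+4\eps)c-|\bar Y|}N\,\one .
\]

\emph{Accuracy.} Let $V=V_c(g)\le M$ and $e_j=(1+\eps)c-c_j$. Since $J_\lambda\le c+V/\lambda$,
\begin{align}\label{eq:price}
0\le\Lambda(g,y_j)\le(1+\eps)V+\lambda_je_j,\qquad0\le j\le n .
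\end{align}
In particular, $c_n\le(1+2\eps)c$, so $j(t,g)\le n$. If $j=0$, then $\Lambda(g,Y_t)\le(1+\eps)V+\delta$. If $j\ge1$, then $qe_{j-1}+(1-q)e_j=(1+\eps)c-|Y_t|\le0$. Moreover, $-\lambda_{j-1}e_{j-1}\le(1+\eps)V$ by (\ref{eq:price}). Convexity and (\ref{eq:price}) now give
\[
\Lambda(g,Y_t)\le(1+\eps)V+\lambda_j\big(qe_{j-1}+(1-q)e_j\big)-q\eps\lambda_{j-1}e_{j-1}\le(1+\eps)^2V .
\]
By convexity and monotonicity, $\Lambda(g,H(g))\le(1+\eps)^2V+\delta$.

\emph{Stability.} The indices $j(t,g)$ and $j(t,g')$ can differ only if $t$ lies between $c_i(g)$ and $c_i(g')$ for some $i$. These $t$ form a set of measure at most $(n+1)K|g-g'|$, on which $|Y_t-Y_t'|\le3c$.

If both indices equal $0$, then $|Y_t-Y_t'|\le K|g-g'|$. If both equal $j\ge1$, then
\[
|q-q'|\le3K|g-g'|/D\qquad\text{and}\qquad|y_{j-1}-y_j|\le D+2t\le4D/\eps,
\]
so that $|Y_t-Y_t'|\le(1+12/\eps)K|g-g'|$. Altogether, $\Lip(H)\le2\Lip(\bar Y)\le C(n+1)K/\eps$. Replacing $\eps$ by $\eps/4$ proves (i).

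(ii) Apply (i) with $\eps'=\eps/3$, $c=(1+\eps')\rho_b(G)$ and $\delta=\eps'b$. The budget is at most $(1+\eps)\rho_b(G)$. By (\ref{eq:rho}), there is an allocation $Y$ with $|Y|\le c$ and $\eta(\Lambda(G,Y))\le b$. Then $V_c(G)\le\Lambda(G,Y)\le M$ almost surely, and hence
\[
\eta(\Lambda(G,H(G)))\le\eta\big((1+\eps')\Lambda(G,Y)+\eps'b\big)\le(1+\eps)b .
\]
Finally, $\log(2+M/\delta)\le C\Gamma\log(2+M/b)$, and the factor $C\Gamma$ is absorbed into $K_C$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section $\eta=\E$.

\subsection{Borrowers, lenders and a depositor}
Let $B$ be the adjacency matrix of a $\Delta$-regular graph on $n$ vertices, let $P=B/\Delta$, and let $0<\sigma\le1/2$. Let $X_1,\dots,X_n$ be independent and uniform on $\{-1,1\}$. The random network $G=G(B,\sigma)$ has $2n+1$ nodes.
\begin{itemize}
\item Borrower $i\in\{1,\dots,n\}$ has assets $1$ and owes $3P_{ij}$ to lender $j$.
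\item Lender $j\in\{1,\dots,n\}$ has assets $1+\sigma X_j$ and owes $3$ to the depositor.
\item The depositor has assets $1$ and no liabilities.
\end{itemize}
The liabilities are deterministic and acyclic, with total $6n$. Let $G^{(j)}$ be the network in which the sign of $X_j$ is reversed.

\begin{defn}
The average sensitivity of a rule $H$ on $G$ is
\[
S(H)=\frac1n\sum_{j=1}^n\frac{\E|H(G)-H(G^{(j)})|}{2\sigma}\le\Lip(H).
\]
\end{defn}

A good bailout lets the borrowers pass on losses that use up each lender's equity almost exactly. It must therefore approximately invert $P$. In the next lemma, the matrix $U$ shows that this is possible, and the matrix $W$ shows that an insensitive rule cannot do it.

\begin{lem}\label{lem:test}
Let $U,W\in\R^{n\times n}$ have rows of Euclidean norm at most $\mu$ and $\nu$, respectively, where $0<\sigma\mu\le1\le\nu$. Suppose that $\tr W\ge n$ and that all entries of $PW$ have modulus at most $\kappa$. Put
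\[
\alpha=\frac{\sigma}{8\nu\sqrt{\log(12\nu/\sigma)}},\qquad
\beta=2e^{-1/(2\sigma^2\mu^2)}+\frac{\sigma(\|PU-I\|_F+1)}{\sqrt n},
\]
and $b=(1+4\beta)n$. If $16\beta+5\eps<\alpha$, then $\rho_b(G)>0$, and every $\eps$-optimal rule for $(G,b)$ has $S(H)>1/(2\kappa)$.
\end{lem}
\begin{proof}
Consider an allocation with total $c$ that gives $y^B$ to the borrowers and $y^L$ to the lenders. Write the shortfall of borrower $i$ as $(2-y_i^B)^+=1+u_i$, so that $u\in[-1,1]^n$. With $R=Pu-\sigma X$, equation (\ref{eq:clearing}) gives
\begin{align}\label{eq:tiers}
\Lambda=n+\one\cdot u+\sum_j(R_j-y_j^L)^+ .
\end{align}
We have $(R_j-y_j^L)^+\ge\frac12(R_j+|R_j|)-y_j^L$, $\one\cdot R=\one\cdot u-\sigma\one\cdot X$, and $c\ge n-\one\cdot u+|y^L|$. Therefore
\begin{align}\label{eq:dual}
\E\Lambda+\tfrac32c\ge\tfrac52n+\tfrac12\E|R| .
\end{align}
Since $b<2n$, this shows that $\rho_b(G)>0$.

Next, we show that $\rho_b(G)\le n$. Let $u$ be the projection of $\sigma UX$ onto $[-1,1]^n$. Hoeffding's inequality gives
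\[
\E(|\sigma(UX)_i|-1)^+\le\int_1^\infty2e^{-t^2/(2\sigma^2\mu^2)}\,dt\le2e^{-1/(2\sigma^2\mu^2)}.
\]
As $R=P(u-\sigma UX)+\sigma(PU-I)X$, we get $\E|R|+\sigma\sqrt n\le\beta n$, and thus also $\E|\one\cdot u|\le\beta n$. Allocate $y^B=\one-u$, which has total $n-\one\cdot u$. If this is less than $n$, give the remainder to the depositor. If it exceeds $n$, scale $y^B$ down to total $n$, which increases $\Lambda$ by at most $2|\one\cdot u|$. By (\ref{eq:tiers}), $\E\Lambda\le n+3\E|\one\cdot u|+\E|R|\le b$.

Now let $u$ and $R$ belong to an $\eps$-optimal rule. Its budget is at most $(1+\eps)n$, so (\ref{eq:dual}) implies
\begin{align}\label{eq:small}
\E|R|\le(16\beta+5\eps)n<\alpha n .
\end{align}
Suppose that $\kappa S(H)\le1/2$. We have $\E[X_ju]=\frac12\E[X_j(u-u^{(j)})]$, where $u^{(j)}$ belongs to $G^{(j)}$. Hence $\sum_j|\E[X_ju]|\le\sigma nS(H)$, and
\[
\E[R\cdot WX]=\sum_j\E[X_ju]\cdot(PW)_{\cdot j}-\sigma\tr W\le-\sigma n/2 .
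\]
Let $h=2\nu\sqrt{\log(12\nu/\sigma)}$, and split each term of $R\cdot WX$ according to whether $|(WX)_i|\le h$. Using $|R_i|\le2$ and the inequalities of Cauchy--Schwarz and Hoeffding, we obtain
\[
\frac{\sigma n}2\le h\,\E|R|+2\sqrt2\,n\nu e^{-h^2/(4\nu^2)}\le h\,\E|R|+\frac{\sigma n}4 .
\]
Thus $\E|R|\ge\alpha n$, which contradicts (\ref{eq:small}).
\end{proof}

The proof is unchanged if isolated banks are added to the network.

\subsection{Hypercubes and locally tree-like networks}
A sequence of graphs with $n\to\infty$ vertices is \emph{locally tree-like} if, for each $r$, the fraction of vertices whose ball of radius $r$ is a tree tends to one. Random regular graphs are the standard example.

\begin{thm}\label{thm:lower}\
\begin{enumerate}[label=(\roman*)]
\item There is an absolute constant $c_0>0$ with the following property. For all sufficiently large $N$ and sufficiently small $\eps$, there are a network $G(B,\sigma)$, padded to $N$ nodes with isolated banks, and a threshold $b$ such that every $\eps$-optimal rule satisfies
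\[
S(H)\ge c_0\min\big\{\exp\big(c_0/(\eps\Gamma)\big),\ \sqrt N\big\}.
\]
\item For every $\Delta\ge3$ there is a $c_\Delta>0$, and for every sufficiently small $\eps$ there is a $\sigma=\sigma(\eps,\Delta)$, with the following property. Along any locally tree-like sequence of $\Delta$-regular graphs, and for all large $n$, there is a threshold $b$ such that every $\eps$-optimal rule for $(G(B,\sigma),b)$ satisfies
\[
S(H)\ge\exp\big(c_\Delta/(\eps\Gamma^{3/2})\big).
\]
\end{enumerate}
In both cases, Assumption \ref{ass} holds with $M/b\le6$.
\end{thm}
\begin{proof}
(i) Let $B$ be the adjacency matrix of the hypercube of large odd dimension $k$, so that $n=2^k$ and $\Delta=k$. Its eigenvalues are the odd integers $k-2l$, with multiplicities $\binom kl\le n/\sqrt k$. By vertex transitivity,
\[
(B^{-2})_{jj}=\frac1n\tr B^{-2}\le\frac1{\sqrt k}\sum_{l\in\mathbb Z\text{ odd}}l^{-2}\le\frac3{\sqrt k}.
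\]
With $t_0=\arctan1$, set
\[
U=kB^{-1},\qquad W=2\sqrt k\,B^{-1}\sin(t_0B)=2\sqrt k\int_0^{t_0}\cos(tB)\,dt .
\]
Then $PU=I$, and we may take $\mu^2=3k^{3/2}$ and $\nu^2=12\sqrt k$.

The matrix $e^{\mathrm itB}$ is the $k$-fold tensor power of
$\left(\begin{smallmatrix}\cos t&\mathrm i\sin t\\ \mathrm i\sin t&\cos t\end{smallmatrix}\right)$.
Its diagonal entries are $\cos^kt$, which is at least $1/2$ for $0\le t\le1/\sqrt k$. Hence $\tr W\ge n$. At $t=t_0$ all its entries have modulus $n^{-1/2}$, which is the uniform mixing of the quantum walk observed in \cite{MR}. Since $PW=2\sin(t_0B)/\sqrt k$, we may take $\kappa=2/\sqrt{kn}$.

Choose $\sigma$ such that $\sigma^2\mu^2=1/(6\log k)$. Then $\beta\le2k^{-3}+2^{-k/2}$ and $\alpha\ge1/(Ck\log k)$. Lemma \ref{lem:test} gives $S(H)\ge2^{k/2}$ whenever $k$ is large and $\eps\le1/(Ck\log k)$. The claim follows by taking the largest odd $k$ that satisfies this inequality and $2^{k+1}+1\le N$.

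(ii) Let $q=\Delta-1$, let $t$ be a large integer, and let $r=\lceil10^7t\log t\rceil$. Call $j$ good if its ball of radius $2r$ is a tree. Let $\chi_{j,l}$ be the indicator vector of the vertices at distance $l$ from $j$. For good $j$, define
\[
W_{\cdot j}=2\sum_{l=0}^t(-q)^{-l}\chi_{j,2l},\qquad
U_{\cdot j}=\sum_{l=0}^{r-1}\Big(1-\frac lr\Big)(-q)^{-l}\chi_{j,2l+1},
\]
and let all other columns be zero. In the tree rooted at a good $j$, each interior vertex other than $j$ has one parent and $q$ children. Therefore
\[
(PW)_{\cdot j}=\frac2\Delta(-q)^{-t}\chi_{j,2t+1},\qquad
(PU-I)_{\cdot j}=\frac1{\Delta r}\sum_{l=1}^r(-q)^{1-l}\chi_{j,2l}.
\]
Every sphere of radius $l\ge1$ has at most $\Delta q^{l-1}$ vertices. We may thus take $\kappa=q^{-t}$, $\nu^2=10t$ and $\mu^2=\Delta r$. As $n\to\infty$, we have $\|PU-I\|_F^2\le n/r+o(n)$, and eventually $\tr W\ge n$.

Choose $\sigma=(6\Delta r\log r)^{-1/2}$. For $t$ large in terms of $\Delta$, and then $n$ large,
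\[
\beta\le\frac{2\sigma}{\sqrt r},\qquad\alpha\ge\frac{\sigma}{36\sqrt{t\log t}},\qquad\text{so that}\quad16\beta\le\frac\alpha2 .
\]
Lemma \ref{lem:test} gives $S(H)>q^t/2$ whenever $\eps\le c'_\Delta/(t\log^{3/2}t)$, for a suitable $c'_\Delta>0$. Taking the largest such $t$ proves (ii).

In both cases $M=6n$, $b\ge n$ and $\rho_b(G)>0$.
\end{proof}

\begin{rem}
Let $K^*(N,\eps)$ be the supremum, over all $(G,b)$ as in Assumption \ref{ass} with $M/b\le6$, of the infimal Lipschitz constant of an $\eps$-optimal rule. Theorems \ref{thm:main} and \ref{thm:lower} give
\[
\sup_NK^*(N,\eps)=\exp\big(\eps^{-1+o(1)}\big)\qquad\text{as }\eps\to0 .
\]
They also show a change of regime near $\eps=1/\log N$. For $\eps=(\log N)^{-p}$ and $N\to\infty$,
\[
K^*(N,\eps)=\begin{cases}N^{o(1)}&\text{if }0<p<1,\\ N^{1/2+o(1)}&\text{if }p>1.\end{cases}
\]
\end{rem}

\section{Approximation via neural networks}\label{sec:nn}
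Theorem \ref{thm:lower} applies to every measurable rule. It therefore covers feedforward networks, graph neural networks and the (X)PENNs of \cite{GMW}, with any depth and with or without fixed node IDs. Conversely, neural networks attain the upper bound.

\begin{cor}\label{cor:nn}
Under Assumption \ref{ass}, suppose that the assets are bounded as well. Then there is a feedforward ReLU network that computes an equivariant $\eps$-optimal rule with Lipschitz constant at most $K_C(N,\eps)\log(2+M/b)$, where $C$ is absolute.
\end{cor}
\begin{proof}
Let $H$ be an $\eps/2$-optimal rule from Theorem \ref{thm:main}(ii), extended to the closure of $\D$. Choose a cube $[0,R]^{N^2}$, in the coordinates $a_i$ and $\ell_{ij}$ with $i\ne j$, that contains $G$ almost surely. Subdivide it by a regular grid, and split each cell into simplices according to the order of the local coordinates. Let $\hat H$ be the linear interpolant of $H$ on this triangulation, composed with the coordinatewise projection onto the cube.

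On each simplex, every partial derivative of the interpolant is a difference quotient of $H$ along a grid edge. Hence $\Lip(\hat H)\le\Lip(H)$. The triangulation is invariant under permutations of the coordinates, so $\hat H$ is equivariant. Its values are convex combinations of values of $H$, so it is a rule with the same budget.

For a sufficiently fine grid, $\hat H+\eps\rho_b(G)\one/(2N)\ge H$ on the cube. The left-hand side is then an $\eps$-optimal rule. It is continuous and piecewise affine with finitely many pieces, and every such function is computed by a ReLU network \cite{ABMM}.
\end{proof}

\section{Conclusion}
In the Eisenberg--Noe model, the benefit of scenario-dependent bailouts can be obtained, up to a factor $1+\eps$ in capital and in risk, by an equivariant Lipschitz rule. For a given ratio $M/b$, its Lipschitz constant is the same for financial systems of all sizes. In the worst case this constant is $\exp(\eps^{-1+o(1)})$, until it reaches the order $N^{1/2+o(1)}$, and no choice of architecture avoids this growth.

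Our bounds leave a gap of logarithmic factors in the exponent, and we do not know whether the factor $\log(2+M/b)$ is needed. The constants are not optimised, and we make no claim about the practical efficiency of the flow (\ref{eq:flow}). The construction relies on the convexity and supermodularity of the shortfall, so models with bankruptcy costs or fire sales will require other ideas.

\begin{thebibliography}{99}
\bibitem{ABMM} R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.
\bibitem{artzner} P. Artzner, F. Delbaen, J.-M. Eber and D. Heath. Coherent measures of risk. \emph{Mathematical Finance} 9, 1999.
\bibitem{BFFM} F. Biagini, J.-P. Fouque, M. Frittelli and T. Meyer-Brandis. A unified approach to systemic risk measures via acceptance sets. \emph{Mathematical Finance} 29, 2019.
\bibitem{BLY} A. Bressan, T.-P. Liu and T. Yang. $L^1$ stability estimates for $n\times n$ conservation laws. \emph{Archive for Rational Mechanics and Analysis} 149, 1999.
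\bibitem{Demange} G. Demange. Contagion in financial networks: a threat index. \emph{Management Science} 64, 2018.
\bibitem{EN} L. Eisenberg and T. H. Noe. Systemic risk in financial systems. \emph{Management Science} 47, 2001.
\bibitem{FPRSSW} Z. Feinstein, W. Pang, B. Rudloff, E. Schaanning, S. Sturm and M. Wildman. Sensitivity of the Eisenberg--Noe clearing vector to individual interbank liabilities. \emph{SIAM Journal on Financial Mathematics} 9, 2018.
\bibitem{FRW} Z. Feinstein, B. Rudloff and S. Weber. Measures of systemic risk. \emph{SIAM Journal on Financial Mathematics} 8, 2017.
\bibitem{FY} N. Fleming and Y. Yoshida. Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744.
\bibitem{GMW} L. Gonon, T. Meyer-Brandis and N. Weber. Computing systemic risk measures with graph neural networks. arXiv preprint, 2024; version of September 2025.
\bibitem{GMW2} L. Gonon, T. Meyer-Brandis and N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699.
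\bibitem{KMMO} A. R. Karlin, M. S. Manasse, L. A. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica} 11, 1994.
\bibitem{KBB} W. Krichene, A. Bayen and P. L. Bartlett. Accelerated mirror descent in continuous and discrete time. NeurIPS, 2015.
\bibitem{KY} S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. FOCS, 2023.
\bibitem{LLPP} Z. Li, X. Lin, B. Peleato-Inarrea and I. Pollak. Optimal monitoring and mitigation of systemic risk in financial networks. arXiv:1410.2570.
\bibitem{LiuStaum} M. Liu and J. Staum. Sensitivity analysis of the Eisenberg--Noe model of contagion. \emph{Operations Research Letters} 38, 2010.
\bibitem{LVYZ} Q. C. Liu, G. Velegkas, Y. Yoshida and F. Zhou. Pointwise Lipschitz continuous graph algorithms. arXiv:2405.08938.
\bibitem{MR} C. Moore and A. Russell. Quantum walks on the hypercube. RANDOM, 2002.
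\bibitem{NS} Yu. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. \emph{Journal of Optimization Theory and Applications} 165, 2015.
\bibitem{VY} N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. \emph{SIAM Journal on Computing} 52, 2023.
\bibitem{YZ} Y. Yoshida and S. Zhou. Sensitivity analysis of the maximum matching problem. ITCS, 2021; arXiv:2009.04556.
\end{thebibliography}

\end{document}
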